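# Instance Optimal Nonconvex Optimization with Bandit Feedback under Averaged Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems with a nonconvex cost function whose value at each point is close to its average over a neighborhood. Zhao and Lai found the exponent of the regret for averages over cubes, under a polynomial bound on the sublevel sets. We allow any finite decision space and any averaging kernel, and make no sublevel set assumption. We propose an adaptive averaging method and prove that it is locally minimax optimal at every function satisfying the smoothness condition with half the constant. The loss is an additive $\sqrt T$ and a fixed power of a logarithm. The upper and lower bounds use the same function class, and all constants are absolute, so no factor exponential in the dimension appears. We show that the corresponding statement for Lipschitz bandits is false. For reversible kernels, we express the optimal regret through the Dirichlet eigenvalues of the sublevel sets.

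## I. Introduction

In a bandit problem, an agent repeatedly selects an action and observes its cost with noise. For finitely many unrelated actions, the best possible regret is known for each individual cost function [2]. The same kind of answer is desirable for nonconvex optimization, where there are far more actions than queries and the difficulty varies greatly between functions.

Existing answers are of two types. Methods based on partitions or coverings [4], [5], [6], [8] give finite time bounds in terms of the sublevel sets. Their upper and lower bounds count cells whose sizes differ by a constant factor, and in dimension $d$ such counts differ by a factor exponential in $d$. Methods based on the Graves–Lai program [3], [10] are exactly optimal as the horizon $T$ tends to infinity with the action set fixed. This limit does not describe problems in which most actions are never tried.

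Zhao and Lai [1] worked with a different notion of smoothness: the average of $f$ over a cube of side $a$ is within $Ma^\alpha$ of its value at the center. If the sublevel sets shrink with exponent $\beta$, their bin splitting method has average regret $\tilde O(T^{-\alpha/(d+2\alpha-\alpha\beta)})$. They also stated a lower bound with the same exponent near reference functions that satisfy the assumption with $M/2$. Their guarantee is of the first type, with constants exponential in $d$ and a factor $\ln^{\beta+1}T$.

In this paper, we show that averaged smoothness allows a much stronger form of optimality than metric smoothness does. We replace the cube average by an arbitrary Markov kernel on a finite set $S$, and define a complexity $\rho_T(f)$ for each function. Our contributions are the following.

Firstly, we propose a method whose regret is $O(\rho_T(f)\ln^6T\,\ln(|S|T))$ with an absolute constant. Bins are replaced by stopping rules for a random walk, and splitting a bin is replaced by stopping earlier. Any two stopping rules can be merged into one that is at least as good as both, for every function in the class. The method therefore never has to search for the rule that suits $f$.

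Secondly, we prove a locally minimax lower bound of order $\rho_T(f)/\ln^4T$, valid unless $\rho_T(f)$ is already within logarithmic factors of $\sqrt T$. It holds for strategies designed with full knowledge of $f$, and it does not enlarge the smoothness constant. On a grid in dimension $d$, the ratio of the two bounds is linear in $d$.

Finally, we evaluate $\rho_T(f)$ for reversible kernels by counting Dirichlet eigenvalues of sublevel sets. The exponent of [1] follows as a special case.

In addition, we construct a metric space on which no Lipschitz bandit strategy has such a guarantee. There, a strategy designed for the function has constant local risk, while every single strategy has linear local risk at some function.

## II. Problem Formulation

Let $S$ be a finite decision space, which may be much larger than the horizon $T\ge3$. At time $t$ the agent queries $X_t\in S$ and receives $Y_t=f(X_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. Write $f^*=\min f$, and define the realized and expected regret by
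$$r_T(f)=\sum_{t=1}^T\big(f(X_t)-f^*\big),\qquad R_T(f)=\mathbb E_f[r_T(f)].$$

Let $P$ be a stochastic matrix on $S$ and let $L=I-P$. Thus $Pf(x)$ is the average of $f$ around $x$. The agent knows $P$, $T$ and a constant $M>0$.

**Assumption 1.** The function $f$ belongs to the class $\Sigma$ defined by

(a) $|f(x)|\le1$ for all $x\in S$;

(b) $|Pf(x)-f(x)|\le M$ for all $x\in S$.

As in [1, Theorem 3], optimality is measured at functions that satisfy the assumption with some room. We call $f$ a *reference function* if $0\le f\le1$ and $|Lf|\le M/2$.

The kernel $P$ is arbitrary. It may be the random walk on a grid, on a similarity graph or on a set of permutations, and it need not be reversible. Section VII-A explains how the model of [1] fits in.

For a vector $\nu$ on $S$, write $\nu(h)=\sum_y\nu(y)h(y)$ and $|\nu|=\sum_y|\nu(y)|$. A *design* is a vector $n\ge0$, where $n(y)$ represents a number of queries at $y$. Put
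$$\|\nu\|_{1/n}^2=\sum_y\frac{\nu(y)^2}{n(y)},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. Throughout, $C$ denotes an absolute constant.

**Local risk.** For a strategy $\mathcal A$, let $\mathbb P_f$ be the law of $(X_1,Y_1,\ldots,X_T,Y_T)$. We call $f\in\Sigma$ a *neighbor* of $f_0$ if $\mathrm{TV}(\mathbb P_f,\mathbb P_{f_0})\le1/4$, so that the strategy cannot reliably tell them apart. The *local risk* $\mathcal R(\mathcal A,f_0)$ is the infimum of all $r$ such that
$$R_T(f_0)\le r,\qquad \mathbb P_f\big(r_T(f)\le r\big)\ge\tfrac12\ \text{ for every neighbor }f\text{ of }f_0. \tag{1}$$

The second condition rules out simply playing a minimizer of $f_0$. This neighborhood differs from the sup norm ball of [1], [6]. A ball around a known $f_0$ reveals for free every gap that is much larger than its radius, whereas (1) charges for verifying those gaps.

**Complexity.** Fix a reference function $f$. For $\epsilon\in(0,1]$ put
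$$W_\epsilon=f-f^*+\epsilon,\qquad c=M+Lf.$$
Note that $M/2\le c\le3M/2$. A *dent* at level $\epsilon$ is a function $g$ such that
$$0\le g\le W_\epsilon,\qquad g(x)=W_\epsilon(x)\text{ for some }x,\qquad Lg\le c. \tag{2}$$
Subtracting a dent from $f$ lowers the minimum by $\epsilon$ and preserves one side of Assumption 1(b). Define
$$\Psi_f(\epsilon)=\min\{n(W_\epsilon):\ n\ge0,\ n(g^2)\ge1\text{ for every dent }g\text{ at level }\epsilon\}, \tag{3}$$
$$\rho_T(f)=\sup_{0<\epsilon\le1}\min\{T\epsilon,\ \Psi_f(\epsilon)\}. \tag{4}$$

Program (3) is a finite resolution version of the program of Graves and Lai [3]. It measures the cost of detecting every dent. The design $n=W_\epsilon^{-2}$ is feasible, and the minimum is attained by compactness.

**Proposition 1.** The function $\Psi_f$ is nonincreasing. For every $\epsilon\in(0,1]$,
$$\sqrt T\le\rho_T(f)\le\max\{T\epsilon,\Psi_f(\epsilon)\}.$$

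*Proof.* See Appendix A. ∎

## III. Simple Averaging

In this section, we explain how averages give lower bounds on $f$, and why their direct use does not give an optimal method.

A *rule from $x$* is a vector $z\ge0$ such that $\nu=\delta_x-zL\ge0$. Since $L\mathbf 1=0$, the vector $\nu$ is a probability distribution, which we call the *law* of the rule. One can think of running the walk $P$ from $x$ and stopping it at a random time. Then $z(y)$ is the expected number of steps taken from $y$, and $\nu$ is the distribution of the final point. This description of stopping rules follows Lovász and Winkler [12].

Define the *value* of the rule by $b(z)=\nu(f)-M|z|$. Then
$$f(x)=b(z)+z(c). \tag{5}$$
For every $f\in\Sigma$ we have $c=M+Lf\ge0$, so $b(z)\le f(x)$. A design $n$ estimates $\nu(f)$ with an error of order $\|\nu\|_{1/n}$. Hence one design gives lower confidence bounds at many points, most of which are never queried. Uniform sampling in a bin, as in [1], plays the same role.

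A simple method would use only rules whose bias bound $M|z|$ is a fixed small fraction of the gap at $x$. This amounts to solving the problem for a constant multiple of $M$. Such a change can make the problem much harder.

For example, let $S$ consist of two absorbing points $o$ and $v$, and $T$ further points that move to $v$ in one step. Let $f(o)=0$ and $f=1/2$ elsewhere, so that $Lf=0$.

- If $M=1/4$, the design $n(v)=16$, $n(o)=\epsilon^{-2}$ is feasible in (3). Hence $\rho_T(f)=O(\sqrt T)$.
- If $M=1$, the indicator of each of the $T$ points is a dent at level $1/2$. Hence $\rho_T(f)\ge T/2$.

An optimal method must therefore be able to use rules whose bias $z(c)$ is almost the whole gap. The difficulty is that this bias depends on the unknown function $c$.

## IV. Adaptive Averaging

Our method avoids estimating $c$. Suppose that $z'\le z$ are two rules from the same point. For a reference function, (5) gives
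$$\tfrac12M(|z|-|z'|)\le b(z')-b(z)\le\tfrac32M(|z|-|z'|). \tag{6}$$
Thus the gain from *shortening* a rule is known up to a factor 3. The method repeatedly asks for a shortening that removes a constant fraction of the remaining shortfall. The factor 3 then affects only the number of repetitions.

The method maintains a lower bound $\theta$ on $f^*$ and an estimate $\hat W$ of $f-\theta$. Each phase tries to raise $\theta$ to a target $\theta'$. The precision needed at a point $x$ is unknown, so we keep one *slot* $(x,\sigma)$ for each dyadic precision $\sigma$. A slot is either empty or holds a rule $z$ from $x$, its law $\nu$, and an estimate $\hat b$ of its value.

A rule $z'$ from $x$ with law $\nu'$ *improves* an empty slot $(x,\sigma)$ under the design $n$ if
$$M|z'|\le2,\qquad\|\nu'\|_{1/n}\le2\sigma. \tag{7}$$
It improves a slot holding $(z,\nu,\hat b)$ if
$$z'\le z,\qquad M(|z|-|z'|)\ge\tfrac12(\theta'+\sigma-\hat b),\qquad\|(\nu'-\nu)_+\|_{1/n}\le2\sigma. \tag{8}$$

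To *commit* means to query a minimizer of $\hat W$ for all the remaining time. The algorithm ends after $T$ queries.

---

**Algorithm 1: Adaptive Averaging**

Set $\theta=-1$, $\hat W\equiv1$ and $B=\lceil8\ln(20|S|T^2)\rceil$. Repeat the following phase.

1. Let $\eta=\min\hat W$. If $\eta\le T^{-1/2}$, commit. Otherwise set $\theta'=\theta+\eta/4$, $U=S$ and $\bar n=0$. Let $\Gamma$ be the set of integer powers of 2 in $[\eta/16,2]$, and empty all slots.
2. While $U\ne\emptyset$, perform the following round.
   - (a) Minimize $n(\hat W)$ over designs $n$ under which every $x\in U$ has at least one slot $(x,\sigma)$, $\sigma\in\Gamma$, that can be improved. If there is no such design, or the minimum exceeds $T\eta$, commit.
   - (b) For each $x\in U$, store one improving rule in its slot. Set $\bar n\leftarrow\bar n+n$.
   - (c) Let $m=\lceil512\,|\bar n|\max\|\nu\|_{1/\bar n}^2/\sigma^2\rceil$, with the maximum over the rules just stored. Make $B$ blocks of $m$ independent queries from $\bar n/|\bar n|$.
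   - (d) For each rule just stored, average $|\bar n|\nu(X_t)Y_t/\bar n(X_t)$ within each block. Let $\hat b$ be the median of these averages minus $M|z|$. If $\hat b\ge\theta'+\sigma/2$, remove $x$ from $U$ and set $\hat W'(x)=\hat b-\theta'+M|z|$.
3. Set $\theta\leftarrow\theta'$ and $\hat W\leftarrow\hat W'$.

---

Designs weighted by estimated gaps were used for linear bandits in [14], and robust importance weighted estimates in [15]. The new element is the improvement rule (8).

**Theorem 1.** For every $S$, $P$, $M$ and every reference function $f$, Algorithm 1 satisfies
$$R_T(f)\le\mathcal R(\text{Algorithm 1},f)\le C\rho_T(f)\,\ln^6T\,\ln(|S|T).$$

*Proof.* See Appendix B. ∎

The main step is to show that an optimal design of (3), which the agent does not know, is always feasible in step 2(a). This design supports some good rule $z^*$ from each point, but $z^*$ may be unrelated to the stored rule $z$. We show that there is a rule below both $z$ and $z^*$ whose law is dominated by the maximum of their laws. This is a form of the least action principle for sandpiles [13].

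## V. Minimax Lower Bound

In this section, we show that $\rho_T$ cannot be improved, even by a strategy that knows the reference function. Let $k=\lceil\log_4(64T)\rceil$ and $\Lambda=48\cdot96^2k^4$, so that $\Lambda=O(\ln^4T)$.

**Theorem 2.** Let $f_0$ be a reference function with $\rho_T(f_0)\ge20\Lambda\sqrt T$, and put $\epsilon=\rho_T(f_0)/(4\Lambda T)$. For every strategy $\mathcal A$, at least one of the following holds:

(a) $R_T(f_0)>T\epsilon$;

(b) there is a neighbor $f\in\Sigma$ of $f_0$, with $f\le f_0$ and $f^*=f_0^*-\epsilon$, such that $\mathbb P_f(r_T(f)\ge T\epsilon/2)\ge0.55$.

In particular, $\mathcal R(\mathcal A,f_0)\ge\rho_T(f_0)/(8\Lambda)$.

*Proof.* See Appendix C. ∎

A dent respects only one side of Assumption 1(b). Smoothing it would reduce its depth, which Section III shows we cannot afford. The proof instead widens the dent at $k$ scales, keeping both its depth and the constant $M$.

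Theorems 1 and 2 together give our main result.

**Corollary 1.** For every $S$, $P$, $M$, $T\ge3$ and every reference function $f_0$,
$$\mathcal R(\text{Algorithm 1},f_0)\le C\ln^{10}T\,\ln(|S|T)\Big(\inf_{\mathcal A}\mathcal R(\mathcal A,f_0)+\sqrt T\Big).$$

The infimum is taken separately for each $f_0$, while Algorithm 1 does not depend on $f_0$. On a grid with $s$ points per axis, $\ln|S|=d\ln s$, and this is the only place where the dimension enters the comparison. The optimal risk itself can of course be exponential in $d$.

## VI. Spectral Form of the Regret

We now evaluate $\rho_T$ when $P$ is reversible with respect to a distribution $\pi>0$. Put $\ell=\ln(8/\pi_{\min})$, where $\pi_{\min}=\min_x\pi(x)$.

For $A\subseteq S$, let $L_A$ be the principal submatrix of $L$ on $A$. Its eigenvalues, the Dirichlet eigenvalues of $A$, are real and nonnegative. Let $N(A,\lambda)$ be the number of them that are smaller than $\lambda$. With $A_u=\{x:f(x)-f^*\le u\}$, define
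$$w_T(f,K)=\max\Big\{\sqrt T,\ \sup_{0<u\le1}\min\Big\{Tu,\ \frac{N(A_u,K/u)}{u}\Big\}\Big\}.$$

**Theorem 3.** For every reversible $P$ and every reference function $f$,
$$\tfrac14\,w_T\Big(f,\frac{M}{120\ell}\Big)\le\rho_T(f)\le C\ln^3T\cdot w_T(f,\,240\,\ell M\ln T).$$

*Proof.* See Appendix D. ∎

Thus, at resolution $u$, the problem behaves like a bandit with one arm for each Dirichlet eigenvalue of $A_u$ below about $M/u$. Unlike Corollary 1, this evaluation changes $M$ by logarithmic factors.

**Corollary 2.** Suppose in addition that, for some $0\le\beta\le D/2$,
$$e^{-tL}(x,x)\le C_1\pi(x)\big(1+(Mt)^{-D/2}\big)\quad\text{for all }x\text{ and }t>0,$$
and that $\pi(A_u)\le C_0u^\beta$ for $T^{-1/2}\le u\le1$. Then Algorithm 1 has
$$R_T(f)/T=\tilde O\big(T^{-2/(4+D-2\beta)}\big),$$
where $\tilde O$ hides $C_0$, $C_1$, $D$ and powers of $\ell$ and $\ln T$.

*Proof.* We have $N(A,\lambda)\le e\operatorname{tr}e^{-L_A/\lambda}\le e\sum_{x\in A}e^{-L/\lambda}(x,x)$. For $K\ge M$ this gives $N(A_u,K/u)\le2eC_0C_1(K/M)^{D/2}u^{\beta-D/2}$. Now apply Theorems 1 and 3, noting that $\ln|S|\le\ell$. ∎

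## VII. Comparison with Related Works

### A. Comparison with bin splitting

Consider the model of [1] on the $d$-dimensional torus, with costs in $[0,1]$, smoothness constant $M'$ and $\alpha\le2$. Let $S$ be the set of cells of side $a=3^{-J}$, where $J=O(\ln T)$ and $a^\alpha\le1/T$. A cell is queried at a uniform point, so its cost $\bar f$ is the mean of $f$ over the cell. The bound on $R_T$ in Theorem 1 still applies, because its proof uses only that responses are unbiased with second moment at most 2.

Let $P_j$ average over the block of $3^{jd}$ cells centered at a given cell. The assumption of [1] gives $|P_j\bar f-\bar f|\le2M'(3^ja)^\alpha$. Take $P$ proportional to $\sum_{j=1}^J3^{-j\alpha}P_j$. Then $\bar f$ is a reference function with $M=O(M'Ja^\alpha)$.

The eigenvalue of $L$ at frequency $\omega$ is at least a constant times $(a\|\omega\|_\infty)^\alpha$, as the term with $3^ja\|\omega\|_\infty\asymp1$ shows. Hence Corollary 2 applies with $D=2d/\alpha$ and $C_1$ polynomial in $J$. It gives the rate $\tilde O(T^{-\alpha/(d+2\alpha-\alpha\beta)})$ of [1], using only the volume of the sublevel sets. In low dimension, the method of [1] is simpler and has a smaller logarithmic factor.

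### B. Comparison with Lipschitz bandits

For Lipschitz functions, integrals of the inverse gap describe the regret [8] and the cost of certified optimization [7], [9]. At a fixed confidence level, the upper and lower bounds in these works differ by factors that depend on $d$. An exact constant is obtained in [9] in the limit of vanishing error probability. The next result shows that Corollary 1 has no counterpart for general metric spaces.

**Proposition 2.** In (1), replace Assumption 1(b) by the 1-Lipschitz condition. For every $T\ge768$ there are a metric space with $O(T)$ points and $\frac12$-Lipschitz functions $f_i$ with values in $[0,1]$ such that
$$\max_i\inf_{\mathcal A}\mathcal R(\mathcal A,f_i)\le1024,\qquad\inf_{\mathcal A}\max_i\mathcal R(\mathcal A,f_i)\ge T/10.$$

*Proof.* See Appendix E. ∎

A metric offers many unrelated ways to bound $f(x)$ from below, and the agent may have to search for the one that works. Under averaged smoothness, different bounds can be merged.

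### C. Comparison with structured and spectral bandits

Wagenmaker and Foster [11] showed that learning a Graves–Lai allocation in finite time has its own cost, and they introduced a coefficient to measure it. Corollary 1 shows that, for our class and the risk (1), the price of not knowing the allocation is only polylogarithmic.

Spectral bandits [17] bound the quadratic form of $f$ under a graph Laplacian, and their guarantees depend on an effective dimension of the whole graph. Theorem 3 concerns a pointwise bound on $Lf$ and depends on the sublevel sets of the individual function. Smoothing kernels also appear in [20], where they define the benchmark for the regret.

## VIII. Conclusion

We have shown that under averaged smoothness, one method is locally minimax optimal at every reference function on every finite decision space, up to logarithmic factors and an additive $\sqrt T$. We have also shown that this fails under Lipschitz smoothness, and we have related the optimal regret to Dirichlet eigenvalues.

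The logarithmic powers have not been optimized. The results concern regret and not running time, since step 2(a) is an optimization problem over the whole of $S$. It remains open whether the same guarantee can be achieved with only sampling access to $P$.

## Appendix A: Proof of Proposition 1

We use two elementary facts throughout the appendices.

**(F1)** If $h\le h'$ everywhere and $h(y)=h'(y)$, then $Lh(y)\ge Lh'(y)$. In particular, $Lh_+\le Lh$ where $h>0$, and $Lh_+\le0$ elsewhere.

**(F2)** Let $n$ be feasible in (3), and suppose that $Lg\le c$ and $s=\max g/W_\epsilon\ge1$. Then $n(g^2)\ge s^2$. Indeed, $g_+/s$ is a dent, by (F1) and $c>0$.

Let $\epsilon<u\le1$ and let $n$ be optimal at level $\epsilon$. If $g$ is a dent at level $u$, then $g'=(g-u+\epsilon)_+$ is a dent at level $\epsilon$. Since $g\le W_u$, we have $g'\le gW_\epsilon/W_u$. Hence $nW_\epsilon^2/W_u^2$ is feasible at level $u$. Its cost is $n(W_\epsilon^2/W_u)\le n(W_\epsilon)$.

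This proves monotonicity, and the upper bound on $\rho_T$ follows. The constant $\epsilon$ is a dent, so $\Psi_f(\epsilon)\ge1/\epsilon$. Taking $\epsilon=T^{-1/2}$ gives $\rho_T\ge\sqrt T$. ∎

## Appendix B: Proof of Theorem 1

We use three lemmas, which are proved at the end of this appendix.

**Lemma 1.**

(a) If $z,\kappa\ge0$ and $\delta_x-zL\le\kappa$, there is a rule $z'\le z$ from $x$ whose law is at most $\kappa$.

(b) If $z,z^*$ are rules from $x$ with laws $\nu,\nu^*$, there is a rule $z'\le\min(z,z^*)$ from $x$ whose law is at most $\max(\nu,\nu^*)$.

**Lemma 2.** Let $f$ be a reference function and let $n$ be feasible in (3). From every $x$ there is a rule $z^*$, with law $\nu^*$, such that
$$b(z^*)-\|\nu^*\|_{1/n}\ge f^*-\epsilon.$$

**Lemma 3.** Let $G$ be the event that every estimate in step 2(d) satisfies $|\hat b-b(z)|\le\sigma/8$. For every $f\in\Sigma$, we have $\mathbb P_f(G^c)\le1/(20T)$.

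Let $f$ be a reference function and write $\rho=\rho_T(f)$. Steps 1–3 hold as long as all estimates so far have the accuracy in Lemma 3.

**Step 1: The invariant.** At the start of every phase,
$$\hat W/2\le f-\theta\le2\hat W. \tag{9}$$
This holds initially, because $1\le f+1\le2$. When $x$ is removed from $U$, we have $\hat b-\theta'\ge\sigma/2$. Therefore $b(z)-\theta'$ lies between $\frac34$ and $\frac54$ times $\hat b-\theta'$. Also $z(c)$ lies between $\frac12$ and $\frac32$ times $M|z|$. By (5), the sum of these two quantities is $f(x)-\theta'$. This proves (9) for the next phase.

Let $\Delta=f^*-\theta\le2$ and $\Delta'=f^*-\theta'$. By (9), $\hat W\le4$ and $\eta/2\le\Delta\le2\eta$. Hence
$$\Delta/2\le\Delta'\le7\Delta/8,\qquad\Delta'\ge\eta/4.$$
A phase reaches step 2 only if $\Delta>T^{-1/2}/2$. So there are $O(\ln T)$ phases, and $|\Gamma|=O(\ln T)$ in each of them.

**Step 2: The optimal design is feasible in every round.** Put $\epsilon=\Delta'/2\in[\eta/8,1]$, and let $n^*$ attain $\Psi_f(\epsilon)$. Fix $x\in U$ and take $z^*$ from Lemma 2. Since $f^*-\epsilon=\theta'+\epsilon$,
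$$\epsilon+\|\nu^*\|_{1/n^*}\le b(z^*)-\theta'\le2.$$
Choose the power of two $\sigma$ with $\sigma\le b(z^*)-\theta'<2\sigma$. Then $\sigma\in\Gamma$ and $\|\nu^*\|_{1/n^*}\le2\sigma$.

If the slot $(x,\sigma)$ is empty, then $z^*$ satisfies (7), because $M|z^*|\le\nu^*(f)-\theta'\le2$.

Suppose instead that the slot holds $(z,\nu,\hat b)$. Define its true and estimated shortfalls by
$$H=\theta'+\sigma-b(z),\qquad\hat H=\theta'+\sigma-\hat b.$$
For any occupied slot of a point in $U$ we have $\hat H>\sigma/2$, and therefore
$$\tfrac38\sigma\le\tfrac34\hat H\le H\le\tfrac54\hat H. \tag{10}$$
Let $z'$ be given by Lemma 1(b). Since $z'\le z^*$, (5) gives $b(z')\ge b(z^*)\ge\theta'+\sigma$. By (6) and (10),
$$\tfrac32M(|z|-|z'|)\ge H\ge\tfrac34\hat H.$$
Moreover $(\nu'-\nu)_+\le\nu^*$. So $z'$ satisfies (8).

Thus $n^*$ is feasible in step 2(a). By (9) and $\Delta\le4\epsilon$, its cost satisfies $n^*(\hat W)\le8\Psi_f(\epsilon)$. Also $T\eta\le8T\epsilon$. Every design that the algorithm accepts therefore satisfies
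$$n(\hat W)\le\min\{T\eta,\,8\Psi_f(\epsilon)\}\le8\rho. \tag{11}$$

If the algorithm commits in step 2(a), then $T\eta<8\Psi_f(\epsilon)$, so $T\eta\le8\rho$. If it commits in step 1, then $T\eta\le\sqrt T\le\rho$. In both cases, by (9), the sum of $f(X_t)-\theta$ after committing is at most $2T\eta\le16\rho$.

**Step 3: The number of rounds and the variance.** After its first rule is stored, a slot has shortfall at most 5. By (6), (8) and (10), each further improvement reduces the shortfall by at least $\hat H/4\ge H/5$. An improvement occurs only when $H\ge3\sigma/8$, and $\sigma\ge T^{-1/2}/16$. So a slot is filled at most $J=O(\ln T)$ times.

Each point of $U$ has a slot filled in each round. Hence a phase has at most $J|\Gamma|=O(\ln^2T)$ rounds, and (11) gives $\bar n(\hat W)\le C\rho\ln^2T$.

The law in a slot satisfies $\nu\le\sum_i\kappa_i$, where the $\kappa_i$ are its first law and the later positive increments. There are at most $J$ of them. They satisfy $\|\kappa_i\|_{1/n_i}\le2\sigma$ for designs $n_i$ from distinct rounds. Applying the Cauchy–Schwarz inequality at each point,
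$$\|\nu\|_{1/\bar n}^2\le\sum_i\|\kappa_i\|_{1/n_i}^2\le4J\sigma^2.$$
Consequently $m\le2048J|\bar n|+1$.

**Step 4: The expected regret.** Let $\theta_t$ be the value of $\theta$ at time $t$. Condition on the history at the start of a round, and suppose that all earlier estimates are accurate. The terms $f(X_t)-\theta_t$ in this round are nonnegative. Their sum has expectation at most
$$Bm\,\frac{2\bar n(\hat W)}{|\bar n|}\le B\big(4096J\,\bar n(\hat W)+8\big)\le CB\rho\ln^3T.$$
There are $O(\ln^3T)$ such rounds. Adding the period after committing, we obtain
$$\mathbb E_f\Big[\mathbf 1_G\sum_{t=1}^T(f(X_t)-\theta_t)\Big]\le Q,\qquad Q=C\rho\ln^6T\,\ln(|S|T). \tag{12}$$
On $G$ we have $\theta_t\le f^*$. Hence $R_T(f)\le Q+1/20$.

**Step 5: The neighbors.** The statistic $Z=\sum_t(Y_t-\theta_t)$ is a function of the observations. By (12), Markov's inequality, Lemma 3 and the Gaussian tail bound,
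$$\mathbb P_f(Z>40Q+3\sqrt T)\le\tfrac1{40}+\tfrac1{60}+0.002<0.05.$$
For a neighbor $f'$ of $f$, the same event therefore has probability at most $0.3$.

The bound $b(z)\le f'(x)$ holds for every $f'\in\Sigma$. So, under $f'$ and on $G$, each completed phase has $\theta'\le\min f'$. It follows that $r_T(f')\le Z-\sum_t\xi_t$ on $G$. Hence
$$\mathbb P_{f'}\big(r_T(f')>40Q+6\sqrt T\big)\le0.3+\tfrac1{60}+0.002<\tfrac12.$$
Since $\sqrt T\le\rho$, the theorem follows. ∎

### A. Proof of Lemma 1

(a) The set of $z'$ with $0\le z'\le z$ and $\nu':=\delta_x-z'L\le\kappa$ is compact and nonempty. Choose a member with the smallest $|z'|$.

Suppose that $\nu'(y)=-s<0$. Since $\nu'(y)\ge-z'(y)$, we may decrease $z'(y)$ by $s$. This raises $\nu'(y)$ by at most $s$ and raises no other entry of $\nu'$. The constraints still hold, which contradicts minimality. Hence $\nu'\ge0$.

(b) Put $\tilde z=\min(z,z^*)$. At a point where $\tilde z(y)=z(y)$,
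$$(\delta_x-\tilde zL)(y)=\delta_x(y)+(\tilde zP)(y)-z(y)\le\nu(y).$$
At the other points the same bound holds with $\nu^*$. Apply (a) with $\kappa=\max(\nu,\nu^*)$. ∎

### B. Proof of Lemma 2

By (F2), the supremum of $g(x)$ subject to $n(g^2)\le1$ and $Lg\le c$ is at most $W_\epsilon(x)$. This is a convex program, and $g=0$ is strictly feasible. By Lagrange duality there is $z\ge0$ such that
$$W_\epsilon(x)\ge\sup_{n(g^2)\le1}\{g(x)-z(Lg)+z(c)\}=z(c)+\|\delta_x-zL\|_{1/n}.$$
Apply Lemma 1(a) with $\kappa=(\delta_x-zL)_+$. The resulting rule $z^*$ satisfies $z^*(c)+\|\nu^*\|_{1/n}\le W_\epsilon(x)$. By (5), this is the claim. ∎

### C. Proof of Lemma 3

Condition on the history before the queries of a round. By (7) and (8), every stored law is supported where $\bar n>0$. The variable $|\bar n|\nu(X_t)Y_t/\bar n(X_t)$ has mean $\nu(f)$ and second moment at most $2|\bar n|\|\nu\|_{1/\bar n}^2$.

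Each block average thus has variance at most $\sigma^2/256$. By Chebyshev's inequality, it errs by more than $\sigma/8$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le1/(20|S|T^2)$. There are at most $T$ rounds, with at most $|S|$ estimates each. ∎

## Appendix C: Proof of Theorem 2

Write $W=f_0-f_0^*+\epsilon$. The following lemma turns an undetected dent into a member of $\Sigma$.

**Lemma 4.** For every design $n$ with $|n|=T$, there is a design $n'$ with $n'(W)\le\Lambda\,n(W)$ and the following property. For every dent $g$ at level $\epsilon$ with $n'(g^2)<1$, there is $f\in\Sigma$ such that
$$f_0-W\le f\le f_0-g,\qquad n\big((f-f_0)^2\big)\le\tfrac14.$$

Write $\rho=\rho_T(f_0)$. Some $\epsilon_1$ satisfies $\min\{T\epsilon_1,\Psi_{f_0}(\epsilon_1)\}>\rho/2$. Then $\epsilon<\epsilon_1$, so Proposition 1 gives $\Psi_{f_0}(\epsilon)>\rho/2=2\Lambda T\epsilon$.

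Suppose that (a) fails, and let $n(y)$ be the expected number of queries at $y$ under $f_0$. Then $n(W)=R_T(f_0)+T\epsilon\le2T\epsilon$. Hence $n'(W)<\Psi_{f_0}(\epsilon)$, so some dent has $n'(g^2)<1$. Take $f$ from Lemma 4. It satisfies $f\le f_0$ and $f^*=f_0^*-\epsilon$.

By the chain rule for relative entropy [19, Lemma 15.1],
$$\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_f)=\tfrac12\,n\big((f-f_0)^2\big)\le\tfrac18.$$
Pinsker's inequality shows that $f$ is a neighbor of $f_0$.

For every sequence of queries, $r_T(f)\ge T\epsilon-\sum_t|f-f_0|(X_t)$. The hypothesis gives $\epsilon\ge5/\sqrt T$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{f_0}\sum_t|f-f_0|(X_t)\le\sqrt T/2\le T\epsilon/10.$$
So the event $\{r_T(f)\ge T\epsilon/2\}$ has probability at least $4/5$ under $f_0$. Under $f$ its probability is at least $4/5-1/4=0.55$. ∎

### A. Proof of Lemma 4

We work with perturbations relative to $W$. Define the Doob transform
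$$\tilde Lh(y)=\sum_vP(y,v)W(v)\big(h(y)-h(v)\big).$$
Then $-\tilde L$ generates a continuous time Markov chain, and $\tilde L$ satisfies (F1). A direct calculation gives
$$L(Wh)=h\,Lf_0+\tilde Lh. \tag{13}$$

For $K>0$, the resolvent $G_K=K(K+\tilde L)^{-1}$ is a stochastic matrix, and
$$\tilde LG_K=G_K\tilde L=K(I-G_K),\qquad G_{K'}\ge\tfrac{K'}{K}G_K\ \text{ for }K'\le K. \tag{14}$$
The entrywise inequality holds because $(K'+\tilde L)^{-1}-(K+\tilde L)^{-1}=(K-K')(K'+\tilde L)^{-1}(K+\tilde L)^{-1}$.

Taking $h=1/W$ in (13) gives $\tilde L(1/W)\ge-M/(2W)$. Applying $G_K$ and using (14), we get $(K-M/2)\,G_K(1/W)\le K/W$. Thus
$$G_K(1/W)\le3/W\qquad\text{for }K\ge3M/4. \tag{15}$$

**The design.** For $j=0,\ldots,k-1$ put
$$a_j=2^{-j},\qquad K_j=\frac{3M}4+\frac{M}{4ka_j}.$$
With $q=nW^2$, define
$$n'=16\cdot96^2k^3\,W^{-2}\sum_jqG_{K_j}.$$
By (15), $n'(W)\le48\cdot96^2k^4\,n(W)=\Lambda\,n(W)$.

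**A wider dent.** Let $g$ be a dent and put $h=g/W$, so that $0\le h\le1$. By (2) and (13),
$$\tilde Lh\le M+(1-h)Lf_0\le3M/2.$$
Define
$$\phi_j=\min\{a_j,\ 96k\,G_{K_j}h\},\qquad\phi=\min\Big\{1,\ 2^{-k}+\sum_j\phi_j\Big\}.$$

We claim that $\phi\ge h$. This is clear where $h\le2^{-k}$. Suppose that $a_j/2<h(y)\le a_j$, and put $K=6M/a_j\ge K_j$. By (14),
$$G_Kh(y)\ge h(y)-\frac{3M}{2K}\ge\frac{a_j}4.$$
Since $K_j/K\ge1/(24k)$, it follows that $G_{K_j}h(y)\ge a_j/(96k)$. So $\phi_j(y)=a_j\ge h(y)$, which proves the claim.

Next, $\tilde L\phi_j\ge-K_j\phi_j$ everywhere. Where $\phi_j=a_j$, the function is at its maximum, so $\tilde L\phi_j\ge0$. Elsewhere the bound follows from (F1), (14) and $h\ge0$. At points where $\phi<1$, (F1) now gives
$$\tilde L\phi\ge-\sum_jK_j\phi_j\ge-\frac{3M}4\phi-\frac M4.$$
The final bound also holds where $\phi=1$, since $\tilde L\phi\ge0$ there.

Put $\underline f=f_0-W\phi$ and $\overline f=f_0-g$. Then $\underline f\le\overline f$, and $L\overline f\ge-M$ by (2). By (13),
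$$L\underline f=(1-\phi)Lf_0-\tilde L\phi\le(1-\phi)\frac M2+\frac{3M}4\phi+\frac M4\le M.$$

**A function in between.** We use a discrete form of the obstacle problem argument of Lewy and Stampacchia [16]. Let $f$ be the pointwise supremum of all $F$ with $F\le\overline f$ and $F\le PF+M$. Then $f$ satisfies both inequalities, and $f\ge\underline f$.

The function $\min(\overline f,Pf+M)$ is at least $f$ and also satisfies both inequalities, so it equals $f$. Hence at each $y$, either $Lf(y)=M$ or $f(y)=\overline f(y)$. In the second case, (F1) gives $Lf(y)\ge L\overline f(y)\ge-M$. Thus $|Lf|\le M$. Also $-1\le f_0-W\le f\le1$, so $f\in\Sigma$.

Finally, $|f-f_0|\le W\phi$ and $|q|\le4T$. By the Cauchy–Schwarz and Jensen inequalities,
$$n\big((f-f_0)^2\big)\le q(\phi^2)\le8T4^{-k}+2\cdot96^2k^3\sum_jq\big(G_{K_j}(h^2)\big)\le\frac18+\frac{n'(g^2)}8\le\frac14.$$
∎

## Appendix D: Proof of Theorem 3

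Functions on $A$ are extended by zero outside $A$.

**Lemma 5.** Let $A\subseteq S$, $\lambda>0$ and $N=N(A,\lambda)$. Let $E$ be the span of the eigenvectors of $L_A$ with eigenvalues below $\lambda$.

(a) There is a design $\mu$ on $A$ with $|\mu|\le16N$ such that $\mu(h^2)\ge(\max h)^2$ whenever $h\ge0$ vanishes outside $A$ and $Lh\le\lambda\max h/(2\ell)$.

(b) If $N\ge1$, then for every design $n$ there is $h\in E$ with $\max h=\|h\|_\infty=1$, $n(h^2)\le|n|/N$ and $\|L_Ah\|_\infty\le30\ell\lambda$.

**Lower bound.** Fix $u\in(0,1]$ and $\lambda=M/(120\ell u)$, and suppose that $N=N(A_u,\lambda)\ge1$. Let $n$ attain $\Psi_f(u)$, and take $h$ from Lemma 5(b).

By (F1), the function $g=2uh_+$ satisfies $Lg\le M/2\le c$. At its maximizer, which lies in $A_u$, we have $g=2u\ge W_u$. By (F2), $1\le n(g^2)\le4u^2|n|/N$. Hence $\Psi_f(u)\ge u|n|\ge N/(4u)$. Together with $\rho_T\ge\sqrt T$, this proves the lower bound.

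**Upper bound.** Put $\gamma=1/(2\ln T)$, $K=120\ell M/\gamma$, $w=w_T(f,K)$ and $\epsilon=2w/T$. If $\epsilon>1$, then $\rho_T\le T<2w$. Otherwise write $W=W_\epsilon$. Then $\epsilon\le W\le2$ and $(\epsilon/2)^\gamma\ge1/e$. Let $\mathcal U$ consist of 1 and the numbers $2^j\epsilon<1$ with $j\ge0$.

We first localize a dent $g$ to one sublevel set. Let $x$ maximize $g/W^{1-\gamma}$. Comparing with a point where $g=W$ gives
$$g(x)/W(x)\ge(\epsilon/2)^\gamma\ge1/e.$$
Put $s=e^{-\gamma}g(x)/W(x)\le1$ and $h=(g-sW)_+$. If $W(y)\ge eW(x)$, then
$$g(y)\le g(x)\big(W(y)/W(x)\big)^{1-\gamma}\le sW(y),$$
so $h(y)=0$.

Let $u$ be the smallest element of $\mathcal U$ with $u\ge\min\{eW(x),1\}$. Then $u\le2eW(x)$, and $h$ vanishes outside $A_u$, since $A_1=S$. Moreover,
$$0\le h\le g,\qquad Lh\le2M,\qquad\max h\ge(1-e^{-\gamma})g(x)\ge\gamma u/30.$$
Thus $h$ meets the condition of Lemma 5(a) for $A_u$ and $\lambda=K/u$. If $\mu_u$ is the corresponding design, then $\mu_u(g^2)\ge(\gamma u/30)^2$.

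It follows that $n=\sum_{u\in\mathcal U}(30/(\gamma u))^2\mu_u$ is feasible in (3). Since $W\le2u$ on $A_u$,
$$\Psi_f(\epsilon)\le\frac C{\gamma^2}\sum_{u\in\mathcal U}\frac{N(A_u,K/u)}u.$$
Each $u\in\mathcal U$ has $Tu>w$, so each term is at most $w$ by the definition of $w$. There are $O(\ln T)$ terms. Proposition 1 completes the proof. ∎

### A. Proof of Lemma 5

We use the inequalities $\|h\|_{L^2(\pi)}\le\|h\|_\infty\le\pi_{\min}^{-1/2}\|h\|_{L^2(\pi)}$.

(a) Normalize $\max h=1$, and put $t=\ell/\lambda$. The matrices $H_s=e^{-sL_A}$ are substochastic, and
$$h-H_th=\int_0^tH_sL_Ah\,ds\le\tfrac12.$$
So $\max H_th\ge1/2$. Let $\psi$ be the orthogonal projection of $H_th$ onto $E$ in $L^2(\pi)$. Then
$$\|H_th-\psi\|_\infty\le\pi_{\min}^{-1/2}e^{-t\lambda}=\sqrt{\pi_{\min}}/8=:\delta.$$
If $N=0$, this shows that no nonzero $h$ meets the condition.

Otherwise we use the Kiefer–Wolfowitz theorem [18]. It states that for an $N$-dimensional space $E$ of functions on a finite set, there is a distribution $p$ with $\|\psi\|_\infty^2\le N\,p(\psi^2)$ for all $\psi\in E$. Hence
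$$\tfrac12-\delta\le\sqrt N\Big(\sqrt{p((H_th)^2)}+\delta\Big).$$
Since $N\le1/\pi_{\min}$, we have $(1+\sqrt N)\delta\le1/4$. By Jensen's inequality, $1/16\le N\,(pH_t)(h^2)$. Take $\mu=16N\,pH_t$.

(b) If $n(h^2)=0$ for some nonzero $h\in E$, take that function. Otherwise let $e_1,\ldots,e_N$ be a basis of $E$ that is orthonormal with respect to $n$. Some $x$ has $\kappa:=\sum_ie_i(x)^2\ge N/|n|$. The function $h=\sum_ie_i(x)e_i$ satisfies $h(x)=n(h^2)=\kappa$. After normalizing and choosing the sign, we have $\max h=\|h\|_\infty=1$ and $n(h^2)\le|n|/N$.

It remains to bound $L_Ah$. Put $j=\lceil\ell\rceil\ge3$ and $s=j/(e^2\lambda)$. Fix $y\in A$, and let $F$ be the Taylor polynomial of degree $j-1$ of $t\mapsto H_th(y)$ at 0. On $[0,s]$, the remainder is at most
$$\frac{s^j\|L_A^jh\|_\infty}{j!}\le\frac{(s\lambda)^j}{j!\sqrt{\pi_{\min}}}\le\frac{e^{-j}}{\sqrt{\pi_{\min}}}\le1.$$
So $|F|\le2$ on $[0,s]$. Markov's polynomial inequality states that a polynomial of degree at most $r$ satisfies $\max|F'|\le(2r^2/s)\max|F|$ on $[0,s]$. Therefore
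$$|L_Ah(y)|=|F'(0)|\le4(j-1)^2/s\le4e^2\ell\lambda\le30\ell\lambda.$$
∎

## Appendix E: Proof of Proposition 2

Let $m=16T$, and take points $o,s,v_1,\ldots,v_m,y_1,\ldots,y_m$. Join $s$ to each $v_i$, and each $v_i$ to each $y_j$, by edges of length $1/2$. Join $o$ to $s$ by an edge of length 2. Use the shortest path metric.

Let $\bar f(o)=0$, $\bar f(s)=0.6$ and $\bar f=0.4$ elsewhere. Obtain $f_i$ from $\bar f$ by raising the value at $v_i$ to $0.6$. Obtain $f'_j$ from $\bar f$ by lowering the value at $y_j$ to $-0.1$. Each $f_i$ is $\frac12$-Lipschitz, and each $f_j'$ is 1-Lipschitz.

For a given $i$, query $s$ and $v_i$ 256 times each, and query $o$ otherwise. Two unit variance Gaussians at total variation distance at most $1/4$ have means within $0.64$. So every neighbor $f$ is within $0.04$ of $f_i$ at these three points. The Lipschitz condition then gives $f\ge0.06$ at all the $v$ and $y$ points. Hence $o$ minimizes $f$, and the regret is at most 1024.

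Now take any strategy. Under $\bar f$, some $v_i$ and some $y_j$ are each queried with probability at most $T/m=1/16$. Two functions that differ at one point generate the same observations until that point is queried. Hence $\mathrm{TV}(\mathbb P_{f_i},\mathbb P_{f'_j})\le1/8$, and $f'_j$ is a neighbor of $f_i$. Under $f_j'$, the point $y_j$ is never queried with probability at least $15/16$. On this event the regret is at least $T/10$. ∎

## References

[1] P. Zhao and L. Lai, "Optimal stochastic nonconvex optimization with bandit feedback," arXiv:2103.16082, 2021.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[4] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

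[5] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, 2011.

[6] Y. Wang, S. Balakrishnan, and A. Singh, "Optimization of smooth functions with noisy observations: Local minimax rates," arXiv:1803.08586, 2018.

[7] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *NeurIPS*, 2021.

[8] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[9] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

[10] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," *NeurIPS*, 2017.

[11] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: Toward a non-asymptotic theory," *COLT*, 2023.

[12] L. Lovász and P. Winkler, "Mixing of random walks and other diffusions on a graph," *Surveys in Combinatorics*, 1995.

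[13] A. Fey, L. Levine, and Y. Peres, "Growth rates and explosions in sandpiles," *J. Stat. Phys.*, 2010.

[14] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," *AISTATS*, 2021.

[15] R. Camilleri, J. Katz-Samuels, and K. Jamieson, "High-dimensional experimental design and kernel bandits," *ICML*, 2021.

[16] H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem," *J. Analyse Math.*, 1970.

[17] T. Kocák, R. Munos, B. Kveton, S. Agrawal, and M. Valko, "Spectral bandits," *J. Mach. Learn. Res.*, 2020.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[20] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, "Contextual bandits with continuous actions: Smoothing, zooming, and adapting," *J. Mach. Learn. Res.*, 2020.
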